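# A ZERO–INFINITY LAW AND AN INTEGRAL TEST FOR A TWO–DIMENSIONAL STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma and Makowski studied a two–dimensional Robbins–Monro scheme whose input switches between two distributions when the iterate crosses a line. They proved a.s. convergence under second moments and drifts pointing strictly towards the line. We assume instead that switching never stops, the other case being elementary. For arbitrary distributions we show that, unless both normal drifts are finite and strictly inward, the fraction of time spent on one side tends to 0, tends to 1, or has all of $[0,1]$ as its limit set. An integral test decides which case occurs. We then obtain necessary and sufficient conditions for convergence of the iterates under a one–sidedness condition. This condition holds for all integrable distributions and for all distributions on the positive quadrant, and it cannot be dropped from the necessity part.

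## 1. INTRODUCTION

In [12] Ma and Makowski analyzed a two–dimensional stochastic approximation arising from steering policies for Markov decision processes. Its input has distribution $\overline F$ or $\underline F$ according to the side of a line on which the iterate lies. Their Theorem 3.3 gives a.s. convergence when both distributions are square–integrable and both drifts point strictly towards the line. They remark that a moment of order greater than one suffices in one direction.

The general theory of discontinuous drifts works with the limiting dynamics [2,3], and recent a.s. results for heavy–tailed noise assume a Lipschitz drift and a moment of order $p>1$ [13]. For the scheme of [12], sufficiency of first moments under strictly inward drifts follows easily from the strong law, and we claim no novelty for it. The difficulty lies in deciding convergence when a drift vanishes or does not exist.

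In this paper we give necessary and sufficient conditions for convergence (Theorem 4.2), assuming that switching never stops and that the distributions are one–sided up to an integrable error. The latter assumption covers all integrable inputs, and all nonnegative inputs however heavy their tails. Without it, we still find the a.s. limit set of the switching frequency (Theorem 4.1). For arbitrary distributions, convergence with a limiting frequency in $(0,1)$ forces first moments and strictly inward drifts (Corollary 4.3).

The switching is driven by Kemperman's oscillating random walk [8], whose analysis through ladder variables is classical [4,8,15]. We reduce the problem to the cost for one random walk of overtaking the running maximum of another, and prove a zero–infinity law for this cost (Theorem 3.6). The closest earlier results are the following.

- When the first walk is deterministic and each step has unit cost, the dichotomy follows from Kesten's theorem [9].
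- With positive steps and unit costs, the test is Erickson's [5].
- Kesten and Maller [10] characterized a.s. stability of the passage times of one walk.
- Aaronson, Thaler and Zweimüller [1] studied occupation ratios of two sets dynamically separated by a set of finite invariant measure. Our walk may jump over any bounded set and need not be recurrent.

The convergence proof adapts the variance argument of Kesten and Hammersley for superconvolutive sequences [7]. The new ingredient is a double truncation which makes that argument work without moments.

Section 2 presents the scheme and the test, and Section 3 proves the zero–infinity law. The convergence results are derived in Section 4 and illustrated in Section 5.

As to notation, $\mathbf 1[E]$ is the indicator of $E$, $a\wedge b=\min(a,b)$, and $\asymp$ means that the ratio stays between positive constants for large arguments. Convergence always means convergence to a finite limit.

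## 2. THE STOCHASTIC APPROXIMATION SCHEME

Let $X(k)=(\zeta(k),\tau(k))$, $k=1,2,\ldots$, be $\mathbb R^2$–valued rvs adapted to a filtration $\{\mathcal H_k\}$. The iterates $\Theta(k)=(Z(k),T(k))$ are given by

$$\Theta(1)=X(1),\qquad \Theta(k+1)=\Theta(k)+\frac{1}{k+1}\big[X(k+1)-\Theta(k)\big]. \tag{2.1}$$

Fix a scalar $V$ and put $\nu(\mathbf x)=z-Vt$ for $\mathbf x=(z,t)$. The assumptions of [12] are as follows.

**(H1)** Given $\mathcal H_k$, the rv $X(k+1)$ has distribution $\overline F$ if $\nu(\Theta(k))\le0$, and $\underline F$ otherwise.

**(H2)** Both distributions are square–integrable.

**(H3)** The function $\nu$ is integrable under both distributions, with means $\underline m(\nu)<0<\overline m(\nu)$.

Only **(H1)** is assumed throughout. The mean vectors, when they exist, are denoted $\overline m$ and $\underline m$. We set

$$R(k):=\frac1k\sum_{i=1}^k\mathbf 1[\nu(\Theta(i))\le0],$$

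and under **(H3)** we put $r^*:=-\underline m(\nu)/(\overline m(\nu)-\underline m(\nu))$.

Condition **(H1)** determines the law of the input given $X(1)$. We may therefore take $X(1)$ deterministic and draw the later inputs, in order, from two independent i.i.d. sequences $\{\overline X_j\}$ and $\{\underline X_j\}$ with distributions $\overline F$ and $\underline F$. With $\overline N(k)=kR(k)$ and $\underline N(k)=k-\overline N(k)$,

$$(k+1)\Theta(k+1)=X(1)+\sum_{j\le\overline N(k)}\overline X_j+\sum_{j\le\underline N(k)}\underline X_j. \tag{2.2}$$

Define $s=\nu(X(1))$ and

$$A_n=\sum_{j\le n}\nu(\overline X_j),\qquad B_n=-\sum_{j\le n}\nu(\underline X_j),$$

$$M_y=\max_{0\le n\le y}B_n,\qquad \sigma(x)=\inf\{n\ge0:A_n>x\}.$$

**Lemma 2.1.** *The number of draws from $\overline F$ preceding the $(n+1)$st draw from $\underline F$ is $\sigma(M_n-s)$. The number of draws from $\underline F$ preceding the $(n+1)$st draw from $\overline F$ is $\inf\{j\ge0:B_j\ge s+\max_{i\le n}A_i\}$. An infinite value means that the draw never occurs.*

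**Proof.** After $i$ draws from $\overline F$ and $n$ from $\underline F$, the next draw is from $\underline F$ exactly when $A_i>B_n-s$. This settles $n=0$. For $n\ge1$, the first $i\ge\sigma(M_{n-1}-s)$ with $A_i>B_n-s$ is $\sigma(M_n-s)$, so induction applies. The second claim is proved in the same way. ∎

We replace **(H2)** and **(H3)** by two weaker conditions.

**(H2′)** For some linear form $\ell$, the function $(|\mathbf x|-\ell(\mathbf x))^+$ is integrable under both distributions.

**(H3′)** $\sup_nA_n=\sup_nB_n=\infty$ a.s.

Condition **(H2′)** holds with $\ell=0$ for integrable distributions. It holds with no moment assumption when both are carried by $\mathbb R_+^2$, or both by a cone $\{|z|\le Kt\}$ with $K>0$.

Condition **(H3′)** says exactly that switching never stops. Under it, $\sigma(M_n-s)$ is finite and tends to infinity. If it fails, one of the walks vanishes identically or drifts to $-\infty$ [6, XII.2], and so attains its supremum. By Lemma 2.1, one distribution is then used exclusively from some time on. The iterates converge to its mean if it is integrable, and are unbounded otherwise.

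Assume **(H3′)**, and fix a Borel *weight* $g:\mathbb R^2\to[1,\infty)$. Let $0=\lambda_0<\lambda_1<\cdots$ be the strict ascending ladder epochs of $A$, and set

$$H_i=A_{\lambda_i},\qquad c_i=\sum_{\lambda_{i-1}<j\le\lambda_i}g(\overline X_j).$$

The pairs $(c_i,H_i-H_{i-1})$ are i.i.d., and we write $c$ for $c_1$. For $x\ge0$ and $y\ge1$ define

$$u(x)=\sum_{i\ge0}\mathbf P[H_i\le x],\qquad v(y)=\frac{y}{\mathbf E[c\wedge y]},$$

$$D_n=M_n-M_{n-1},\qquad M[y]=\sum_{1\le n\le y}D_n\mathbf 1[u(D_n)\le2v(y)].$$

Thus $M[y]$ is the running maximum with its large increments removed. The test quantity is $\overline J(g):=J_1+J_2$, where

$$J_1=\sum_{n\ge1}\mathbf P[u(D_n)>v(n)],\qquad J_2=\int\mathbf E\big[u(M[y])\big]\,\mathbf P[c\in dy]. \tag{2.3}$$

Exchanging $(\overline F,A)$ and $(\underline F,B)$ defines $\underline J(g)$. These numbers are computed from two ordinary random walks, with no switching involved. We shall use the weights $1$ and $g_*(\mathbf x)=1+|\mathbf x|$.

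## 3. A ZERO–INFINITY LAW

Throughout this section **(H3′)** holds. We study

$$C(x):=\sum_{j\le\sigma(x)}g(\overline X_j)=\sum_{i\ge1}c_i\mathbf 1[H_{i-1}\le x],\qquad W_n:=C(M_n).$$

Three elementary facts will be used repeatedly.

**(F1)** For $f\ge0$, the rv $C^f(x)=\sum_if(c_i)\mathbf 1[H_{i-1}\le x]$ has mean $u(x)\mathbf Ef(c)$. Restarting at successive passage times shows that, for nonnegative levels, $C^f(x_1+\cdots+x_l)$ is at most a sum of independent rvs distributed as $C^f(x_1),\ldots,C^f(x_l)$. In particular $u$ is subadditive. Also $u(0)=1$.

**(F2)** The function $v$ is continuous, nondecreasing and unbounded, with $v(1)=1$. Since $v(y)\mathbf P[c\ge y]\le1$, we have $w\,\mathbf P[v(c)\ge w]\le1$ for all $w>0$.

**(F3)** Let $\Delta_t=M_t-B_t$, and let primes refer to the walk $B'_n=B_{t+n}-B_t$. Then $M_{t+n}=M_t+(M'_n-\Delta_t)^+$, so

$$D_{t+n}=D'_n\wedge(M'_n-\Delta_t)^+\le D'_n. \tag{3.1}$$

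The inequalities $0<D_{t+n}<D'_n$ hold for at most one $n$, as they force $M'_{n-1}<\Delta_t<M'_n$.

The next two lemmas are classical in substance; for the second, compare [5,9].

**Lemma 3.1.** *Let $\{\xi_i\}$ be i.i.d., with shift $\theta$. Let $0=N_0\le N_1\le\cdots$, where $N_j$ is a function of $\xi_1,\ldots,\xi_j$. Suppose that $N_1\le\kappa$ for a constant $\kappa$, and that $N_{j+l}\le N_j+N_l\circ\theta^j$. If $N=\lim_jN_j$ is finite with positive probability, then $\mathbf EN<\infty$.*

**Proof.** Choose $b$ with $\rho=\mathbf P[N>b]<1$. At the first $j$ with $N_j>a\ge0$ we have $N_j\le a+\kappa$. Restarting there gives $\mathbf P[N>a+\kappa+b]\le\rho\,\mathbf P[N>a]$. ∎

**Lemma 3.2.** *Let $\{\xi_i\}$ be positive i.i.d. rvs with partial sums $\Xi_i$. Each of the following implies $\mathbf E\xi_1<\infty$:*

*(a) $\limsup_i\xi_{i+1}/\Xi_i<\infty$ with positive probability;*

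*(b) for an independent copy $\{\tilde\xi_j\}$ and some integer $r$, a.s. $\tilde\xi_j<\Xi_{rj}$ for all large $j$.*

**Proof.** Let $u_\xi$ be the renewal function of $\{\Xi_i\}$. In case (a), apply Lemma 3.1 to the number of $i$ with $\xi_i\ge K\Xi_{i-1}$, for a large integer $K$. This gives $\mathbf Eu_\xi(\xi_1/K)<\infty$. In case (b), apply it, in blocks of length $r$, to the number of $j$ with $\tilde\xi_j\ge\Xi_{rj}$. This gives $\sum_j\mathbf P[\Xi_{rj}\le\tilde\xi_1]<\infty$. By subadditivity or monotonicity, $\mathbf Eu_\xi(\xi_1)<\infty$ in both cases.

Put $\mu(x)=\mathbf E[\xi_1\wedge x]$. Taking means in $\sum_i(\xi_i\wedge x)\mathbf 1[\Xi_{i-1}\le x]\ge x$ gives $u_\xi(x)\ge x/\mu(x)$. Hence $\xi_1/\mu(\xi_1)$ is integrable. It dominates the rvs $(\xi_1\wedge x)/\mu(x)$, which have mean one. By dominated convergence, $\mu(x)$ cannot tend to infinity. ∎

**Lemma 3.3.** *If $\limsup_nW_n/n<\infty$ with positive probability, then $\overline J(g)<\infty$.*

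**Proof.** Finite permutations of the ladder pairs of $A$ and of the steps of $B$ change only finitely many $W_n$. By the Hewitt–Savage law, there is an integer $K$ such that a.s. $W_n<Kn$ for all large $n$.

*The series $J_1$.* Suppose $u(x)\ge v(y)$, and let $\Gamma=\sum_i(c_i\wedge y)\mathbf 1[H_{i-1}\le x]$, so that $\mathbf E\Gamma\ge y$. When the partial sums of $\Gamma$ first exceed $y/2$ they are at most $3y/2$, and the remainder has conditional mean at most $\mathbf E\Gamma$. Thus

$$\mathbf E\Gamma\le y/2+(y+\mathbf E\Gamma)\,\mathbf P[\Gamma>y/2],$$

which yields $\mathbf P[C(x)>y/2]\ge1/4$.

Consider a path of $B$ on which $u(D_n)>v(2Kn)$ infinitely often. By this bound and Fatou's lemma, $W_n>Kn$ infinitely often with conditional probability at least $1/4$. Such paths therefore form a null set. By (3.1), Lemma 3.1 applies to the number of these $n$, so

$$\sum_l\mathbf P[u(D_l)>v(2Kl)]<\infty.$$

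For $2Kl\le n<2K(l+1)$, (3.1) shows that the $n$th term of $J_1$ is at most the $l$th term of this series. Hence $J_1<\infty$.

*The integral $J_2$.* Let $\beta_i=\min\{n:M_n\ge H_{i-1}\}$. For large $i$ we have $c_i\le W_{\beta_i}<K\beta_i$, and so $M_{c_i/K}<H_{i-1}$. Apply Lemma 3.1, conditionally on $B$, to the number of $i$ with $H_{i-1}\le M_{c_i/K}$. We obtain

$$\int u(M_{y/K})\,\mathbf P[c\in dy]<\infty\quad a.s. \tag{3.2}$$

Split the steps of $B$ according to their index modulo $2K$. This produces $2K$ copies of $B$, whose maxima satisfy $M_y\le\sum_{r=1}^{2K}M^{(r)}_{y/K}$ for $y\ge2K$. By subadditivity of $u$, (3.2) holds with $M_y$ in place of $M_{y/K}$. In particular $I:=\int u(M[y])\,\mathbf P[c\in dy]$ is a.s. finite.

Let $\eta_1<\eta_2<\cdots$ be the strict ascending ladder epochs of $B$. Put $I_0=0$ and

$$I_j=\int u\Big(\sum_{l\le j}D_{\eta_l}\mathbf 1[\eta_l\le y,\ u(D_{\eta_l})\le2v(y)]\Big)\,\mathbf P[c\in dy],\qquad j\ge1.$$

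Then $I_j\uparrow I$, and $I_{j+l}\le I_j+I_l\circ\theta^j$ for the shift of the ladder pairs of $B$. By (F2),

$$I_1\le1+\sup_{w>0}w\,\mathbf P[2v(c)\ge w]\le3.$$

Lemma 3.1 gives $J_2=\mathbf EI<\infty$. ∎

**Lemma 3.4.** *If $\overline J(g)<\infty$, then $W_n/n$ converges a.s. to a constant $\gamma\ge0$.*

**Proof.** Fix an integer $p\ge1$. In Steps 1–4, $t$ runs through the values $p2^k$, $k\ge0$. Write $q_n=\mathbf P[u(D_n)>v(n)]$.

*Step 1: The truncated maximum is almost subadditive.* In the notation of (F3), let $\mathcal N_t$ be the set of $n\le2t$ such that $D_n>0$, $u(D_n)\le2v(2t)$, and either

$$n\le t,\ \ u(D_n)>2v(t),\qquad\text{or}\qquad n>t,\ \ u(D'_{n-t})>2v(t).$$

By (3.1),

$$M[2t]\le M[t]+M'[t]+\sum_{n\in\mathcal N_t}D_n. \tag{3.3}$$

We claim that

$$\sum_t\mathbf E|\mathcal N_t|\le10J_1. \tag{3.4}$$

Let $G_t$ be the event that $D_{t+n}>0$ and $u(D'_n)>2v(2t)$ for some $n\le t$. An index $t+n\in\mathcal N_t$ with $u(D'_n)>2v(2t)$ satisfies $0<D_{t+n}<D'_n$, so there is at most one. Hence

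$$\mathbf E|\mathcal N_t|\le2\sum_{n\le t}\mathbf P[2v(t)<u(D_n)\le2v(2t)]+\mathbf P[G_t].$$

For fixed $n$, the events in the sum are disjoint as $t\ge n$ varies. The first term therefore sums to at most $2J_1$.

To bound $\mathbf P[G_t]$, let $\rho(x)=\inf\{l:-B_l>x\}$ for $x\ge0$. Time reversal gives $\mathbf P[\Delta_l\le x]=\mathbf P[\rho(x)>l]$. Restarting at $\rho(x/2)$, we get

$$t\,\mathbf P[\Delta_t\le x]\le\mathbf E[\rho(x)\wedge t]\le2\,\mathbf E[\rho(x/2)\wedge t]=2\sum_{l=0}^{t-1}\mathbf P[\Delta_l\le x/2]. \tag{3.5}$$

Let $n^*$ be the last $n\le t$ with $u(D'_n)>2v(2t)$, if there is one, and put $Q=M'_{n^*}$. Both depend on $B'$ only. On $G_t$, the index $n^*$ exists and $\Delta_t\le Q$. By independence and (3.5),

$$\mathbf P[G_t]\le\frac2t\sum_{l=0}^{t-1}\mathbf P[n^*\text{ exists},\ \Delta_l\le Q/2].$$

Follow the first $l$ steps of $B$ by the steps of $B'$. The result is a copy of $B$. On the $l$th event above, (3.1) and $Q\ge D'_{n^*}$ show that the maximum of this copy increases by at least $D'_{n^*}/2$ at time $l+n^*$. Moreover $u(D'_{n^*}/2)\ge u(D'_{n^*})/2>v(2t)$. Consequently

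$$\mathbf P[G_t]\le\frac2t\sum_{l=0}^{t-1}\ \sum_{l<n<2t}q_n\le\frac2t\sum_{n<2t}nq_n.$$

Since $\sum_{t>n/2}1/t\le4/n$, these bounds sum to at most $8J_1$. This proves (3.4).

*Step 2: A recursive inequality.* Let $C_y$ be $C^f$ with $f(c)=c\,\mathbf 1[c\le y]$, and set $Y_t=C_{2t}(M[t])/t$. This rv is integrable, because $u(M[t])\le2tv(t)$.

Replacing $C_{4t}$ by $C_{2t}$ in $Y_{2t}$ lowers it by an amount whose mean is at most $2\mathbf P[2t<c\le4t]\,\mathbf Eu(M[2t])$. As $M[y]$ is nondecreasing in $y$, these means sum to at most $2J_2$.

Next condition on $B$ and apply (F1) to (3.3). Then $C_{2t}(M[2t])/(2t)$ is at most the average of two independent copies of $Y_t$, plus one term for each $n\in\mathcal N_t$. Each such term has conditional mean at most $2v(2t)\mathbf E[c\wedge2t]/(2t)=2$.

Thus, for every nondecreasing 1–Lipschitz function $\phi$ on $[0,\infty)$,

$$\mathbf E\phi(Y_{2t})\le\mathbf E\phi\Big(\frac{Y_t+Y'_t}2\Big)+\epsilon_t,\qquad\sum_t\epsilon_t\le20J_1+2J_2, \tag{3.6}$$

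where $Y'_t$ is an independent copy of $Y_t$ and $\epsilon_t\ge0$.

*Step 3: Convergence of $Y_t$.* Taking $\phi(y)=y$ in (3.6) shows that $\mathbf EY_t$ converges. Taking $\phi(y)=y+e^{-y}$ gives

$$\mathbf E\phi(Y_{2t})\le\mathbf E\phi(Y_t)-\mathrm{Var}(e^{-Y_t/2})+\epsilon_t.$$

Hence $\mathbf E\phi(Y_t)$ converges and $\sum_t\mathrm{Var}(e^{-Y_t/2})<\infty$. It follows that $\mathbf Ee^{-Y_t}$ converges, to a limit which is positive by Jensen's inequality, and that $(\mathbf Ee^{-Y_t/2})^2$ has the same limit. Summability of the variances gives $e^{-Y_t/2}-\mathbf Ee^{-Y_t/2}\to0$ a.s. So $Y_t$ converges a.s. to a finite constant $\gamma_p$.

*Step 4: Removing the truncations.* Since $J_1<\infty$ and $v$ is unbounded, the Borel–Cantelli lemma gives

$$M[y]=M_y\quad\text{for all large }y,\quad a.s. \tag{3.7}$$

Together with $J_2<\infty$, this makes $\int u(M_y)\,\mathbf P[c\in dy]$ a.s. finite. That integral is the conditional mean, given $B$, of the number of $i$ with $H_{i-1}\le M_{c_i}$. There are thus finitely many such $i$. Any $i$ with $c_i>2t$ and $H_{i-1}\le M_t$ is among them, so none exists for large $t$. Hence $Y_t=W_t/t$ for large $t$.

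*Step 5: The full sequence.* By (F1) and (F3), $W_{l+n}$ is stochastically dominated by the sum of independent copies of $W_l$ and $W_n$. Hence $p\gamma_p=\lim_k2^{-k}W_{p2^k}$ is subadditive in $p$, and $\gamma_p$ has a limit $\gamma$ by Fekete's lemma. Since $\gamma_{2p}=\gamma_p$, every $\gamma_p$ equals $\gamma$.

For a fixed integer $P$, every large $n$ lies in an interval $[p2^k,(p+1)2^k]$ with $P\le p<2P$. By monotonicity of $W_n$, all limit points of $W_n/n$ lie between $\gamma/(1+1/P)$ and $\gamma(1+1/P)$. Let $P\to\infty$. ∎

The next lemma is close to the stability theorem of [10]. We prove it directly in order to cover general weights.

**Lemma 3.5.** *If $W_n/n\to\gamma\in(0,\infty)$ a.s., then* **(H3)** *holds and $g$ is $\overline F$–integrable.*

**Proof.** With $\beta_i$ and $\eta_j$ as in Lemma 3.3, for $i\ge2$ we have

$$W_{\beta_i-1}\le c_1+\cdots+c_{i-1}<c_1+\cdots+c_i\le W_{\beta_i}.$$

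The ratio of the outer terms tends to 1, so $\mathbf Ec<\infty$ by Lemma 3.2(a). Hence $\lambda_1$ and $g(\overline X_1)$ are integrable. Likewise, $W_{\eta_j-1}=W_{\eta_{j-1}}$ gives $\eta_j/\eta_{j-1}\to1$, and so $\mathbf E\eta_1<\infty$.

Let $H^B_j=B_{\eta_j}$ and $L(x)=\#\{i\ge0:H_i\le x\}$. Since $C(x)=c_1+\cdots+c_{L(x)}$, the strong law gives $L(H^B_j)/j\to\gamma\,\mathbf E\eta_1/\mathbf Ec\in(0,\infty)$. For some integer $r$ we thus have, a.s. for large $j$,

$$H^B_j<H_{rj}\qquad\text{and}\qquad H_j\le H^B_{rj}.$$

The second inequality also holds for a copy $\tilde H$ of $H$ independent of $(A,B)$. Hence $\tilde H_j<H_{r^2j}$ for large $j$, and $\mathbf EH_1<\infty$ by Lemma 3.2(b). The first inequality now gives $\mathbf EH^B_1<\infty$.

Both walks therefore have integrable ladder epochs and heights. The positive part of a first step is at most the first ladder height, so each step has a mean in $[-\infty,\infty)$. The strong law along the ladder epochs shows that this mean is positive. ∎

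**Theorem 3.6.** *Assume* **(H3′)***, and let $a\in\mathbb R$.*

*(i) If $\overline J(g)=\infty$, then $\limsup_nC(M_n+a)/n=\infty$ a.s.*

*(ii) If $\overline J(g)<\infty$, then $C(M_n+a)/n$ converges a.s. to a constant. This constant is zero unless* **(H3)** *holds and $g$ is $\overline F$–integrable.*

**Proof.** Lemmas 3.3–3.5 give the case $a=0$. For $a>0$, let $\eta$ be the first time that $B$ exceeds $a$, and let $M^*$ be the running maximum of $B_{\eta+n}-B_\eta$. Then $M_{\eta+n}\ge M^*_n+a$, so both $C(M^*_n+a)$ and $C(M_{\eta+n}-a)$ lie between $C(M^*_n)$ and $C(M_{\eta+n})$. Since $(C,M^*)$ has the law of $(C,M)$, the result follows for $a$ and $-a$. ∎

The theorem also holds with the two walks exchanged. It then covers the second count in Lemma 2.1, because $\inf\{j:B_j\ge x\}$ lies between the strict passage times over $x-1$ and $x$. We may therefore argue by symmetry below.

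## 4. THE CONVERGENCE CRITERION

Under **(H3′)**, Lemma 2.1 gives

$$\sigma(M_{n-1}-s)\le\overline N(k)\le\sigma(M_n-s)\qquad\text{whenever }\underline N(k)=n\ge1, \tag{4.1}$$

with equality on the right at $k=k_n:=n+\sigma(M_n-s)$. We first treat the switching frequency, for which no moment condition is needed.

**Theorem 4.1.** *Assume* **(H1)** *and* **(H3′)***. If* **(H3)** *holds, then $R(k)\to r^*$ a.s. Otherwise exactly one of the following occurs:*

*(i) $\overline J(1)<\infty$, and $R(k)\to0$ a.s.;*

*(ii) $\underline J(1)<\infty$, and $R(k)\to1$ a.s.;*

*(iii) $\overline J(1)=\underline J(1)=\infty$, and the limit set of $\{R(k)\}$ is a.s. $[0,1]$.*

**Proof.** Under **(H3)** the strong law gives $M_n/n\to-\underline m(\nu)$ and $\sigma(x)/x\to1/\overline m(\nu)$. Then (4.1) yields $R(k)\to r^*$.

Otherwise apply Theorem 3.6 with $g=1$, so that $C=\sigma$. If $\overline J(1)<\infty$, then $\overline N(k)\le\sigma(M_k-s)=o(k)$. If $\overline J(1)=\infty$, then $\limsup_nR(k_n)=1$. Symmetrically, $R(k)\to1$ if $\underline J(1)<\infty$, and $\liminf_kR(k)=0$ if not. Since $|R(k+1)-R(k)|\le1/k$, the limit set is an interval. ∎

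We can now prove the main result.

**Theorem 4.2.** *Assume* **(H1)***,* **(H2′)** *and* **(H3′)***. The iterates $\Theta(k)$ converge a.s. if and only if at least one of the following holds.*

*(a) Both distributions are integrable and* **(H3)** *holds. The limit is then $\underline m+r^*(\overline m-\underline m)$.*

*(b) Both distributions are integrable and $\overline m=\underline m$. The limit is then this common mean.*

*(c) Case (a) fails, $\underline F$ is integrable and $\overline J(g_*)<\infty$. The limit is then $\underline m$.*

*(d) Case (a) fails, $\overline F$ is integrable and $\underline J(g_*)<\infty$. The limit is then $\overline m$.*

*Suppose that none of these holds. If both distributions are integrable, the limit set of the iterates is a.s. the whole segment from $\underline m$ to $\overline m$. If not, the iterates are a.s. unbounded.*

*The sufficiency of (a)–(d) does not require* **(H2′)***.*

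**Proof.** If both distributions are integrable, (2.2) and the strong law give

$$\Theta(k+1)=R(k)\,\overline m+(1-R(k))\,\underline m+o(1)\quad a.s. \tag{4.2}$$

With Theorem 4.1, this proves convergence in cases (a) and (b).

In case (c), either **(H3)** fails or $g_*$ is not $\overline F$–integrable. Theorem 3.6 with $g=g_*$ gives

$$\overline N(k)+\sum_{j\le\overline N(k)}|\overline X_j|\le C(M_k-s)=o(k)\quad a.s.$$

Hence $\Theta(k)\to\underline m$ by (2.2). Case (d) is symmetric.

Suppose now that none of (a)–(d) holds and that both distributions are integrable. Then **(H3)** fails, $\overline m\ne\underline m$, and $\overline J(g_*)=\underline J(g_*)=\infty$. For $g=g_*$ the ratio $C(x)/\sigma(x)$ has a finite positive limit, so Theorem 3.6 forces $\overline J(1)=\infty$. Similarly $\underline J(1)=\infty$. Theorem 4.1(iii) and (4.2) identify the limit set.

Finally suppose that one distribution, say $\overline F$, is not integrable, and that the iterates are bounded on an event $E$ of positive probability. We show that (c) holds. With $e(\mathbf x)=(|\mathbf x|-\ell(\mathbf x))^+$, condition **(H2′)** and the strong law for the two input sequences give, a.s. on $E$,

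$$\sum_{i\le k}|X(i)|\le k\,\ell(\Theta(k))+\sum_{i\le k}e(X(i))=O(k). \tag{4.3}$$

Since $n^{-1}\sum_{j\le n}|\overline X_j|\to\infty$, we must have $R(k)\to0$ on $E$. Thus $k_n\sim n$ there, and (4.3) gives

$$\sum_{j\le n}|\underline X_j|=O(n)\qquad\text{and}\qquad C(M_n-s)=O(n)\quad\text{for }g=g_*.$$

The first bound makes $\underline F$ integrable. The second gives $\overline J(g_*)<\infty$ by Theorem 3.6. ∎

In the situation for which steering policies are designed, a converse holds for arbitrary distributions.

**Corollary 4.3.** *Under* **(H1)** *alone, each of the following is equivalent to condition (a) of Theorem 4.2.*

*(i) With positive probability, the iterates are bounded and at least one of $\liminf_kR(k)$ and $\limsup_kR(k)$ lies in $(0,1)$.*

*(ii) Both $A_n$ and $B_n$ tend to $+\infty$ a.s., and the iterates are bounded with positive probability.*

**Proof.** Condition (a) implies both statements by Theorems 4.1 and 4.2. For the converses, note that bounded iterates give $|X(k)|=O(k)$.

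Under (i), switching cannot stop, so **(H3′)** holds. Theorem 4.1 then forces **(H3)** and $R(k)\to r^*\in(0,1)$. Hence $|\overline X_n|+|\underline X_n|=O(n)$ with positive probability, and both distributions are integrable by the Borel–Cantelli lemma.

Under (ii) we have $\mathbf E\lambda_1<\infty$ [6, XII.2], so $\sigma(x)=O(x)$ a.s. Thus $k_n=O(\sum_{j\le n}g_*(\underline X_j))$. Since $\underline X_{n+1}=X(k_n+2)$, Lemma 3.2(a) applies to $\xi_j=g_*(\underline X_j)$, and $\underline F$ is integrable. By symmetry so is $\overline F$. An integrable walk tending to $+\infty$ has positive mean, which gives **(H3)**. ∎

## 5. EXPLICIT CRITERIA AND THE ODE LIMIT

The test simplifies when one side is diffusive.

**Proposition 5.1.** *Assume* **(H3′)***, and let $\nu$ have mean zero and finite variance under $\underline F$. Then $\overline J(g)<\infty$ if and only if $\mathbf Eu(\sqrt c)<\infty$.*

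**Proof.** Suppose $\mathbf Eu(\sqrt c)<\infty$. Subadditivity gives $u(\alpha x)\le(1+\alpha)u(x)$ for $\alpha\ge0$, and Doob's inequality gives $\mathbf EM_y=O(\sqrt y)$. Hence $\mathbf Eu(M_y)=O(u(\sqrt y))$ and $J_2<\infty$. Moreover,

$$\frac{c\wedge y}{y}\,u(\sqrt y)\le2\big(1\wedge\sqrt{c/y}\big)\,u(\sqrt c),$$

so $u(\sqrt y)/v(y)\to0$ by dominated convergence. For large $n$, the $n$th term of $J_1$ is therefore at most $\mathbf P[D_n>\sqrt n]\le\mathbf P[B_1>\sqrt n]$, which is summable.

Conversely, suppose $\overline J(g)<\infty$. By (3.7) and the central limit theorem, $\liminf_y\mathbf P[M[y]\ge\sqrt y]>0$. Thus $J_2<\infty$ implies $\mathbf Eu(\sqrt c)<\infty$. ∎

In Examples 5.2–5.4, $\underline F$ is integrable and gives $\nu$ mean zero and finite positive variance.

**Example 5.2: Half a moment.** Assume **(H2′)**, and let $\nu$ be positive and integrable under $\overline F$. Then $\lambda_1=1$ and $u(x)\asymp x$. The iterates converge if and only if

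$$\int|\mathbf x|^{1/2}\,d\overline F(\mathbf x)<\infty,$$

and they are a.s. unbounded otherwise.

**Example 5.3: Two diffusive sides.** Let $\overline F$ also be integrable and give $\nu$ mean zero and finite positive variance, with $\overline m\ne\underline m$. Then $\mathbf EH_1<\infty$ and $\mathbf P[\lambda_1>n]\asymp n^{-1/2}$ [6, XII.7 and XVIII.5]. Since $c\ge\lambda_1$, we get $\overline J(g)=\infty$ for every weight, and symmetrically $\underline J(g)=\infty$. The limit set is the whole segment from $\underline m$ to $\overline m$.

**Example 5.4: A logarithmic threshold.** Let $\overline F$ be integrable with $\overline m\ne\underline m$. Suppose that $\nu$ is symmetric under $\overline F$, with

$$\overline F(|\nu|>x)\sim x^{-2}(\log x)^\beta,\qquad\beta>0.$$

Then $A$ is attracted to the normal law, with norming $a_n\asymp\sqrt{n(\log n)^{\beta+1}}$. For such symmetric walks, $\sqrt n\,\mathbf P[\lambda_1>n]$ has a finite positive limit and $u(a_n)\asymp\sqrt n$ [14, (18), (19) and Lemma 12]. Hence $u(x)\asymp x(\log x)^{-(\beta+1)/2}$, and $\overline J(1)<\infty$ exactly when $\beta>1$.

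Also $R(k)$ cannot tend to 1, since $\mathbf P[\sigma(M_n-s)\le n]\ge\mathbf P[A_n>M_n-s]\to1/2$. By Theorem 4.1 and (4.2), the iterates converge to $\underline m$ if $\beta>1$, and have the whole segment as limit set if $\beta\le1$.

The limiting ODE of [12] depends only on $V$, $\overline m$ and $\underline m$, and these can be held fixed as $\beta$ varies. No criterion based on that ODE alone can therefore decide convergence, even when all moments of order less than two are finite.

**Example 5.5: Necessity can fail without (H2′).** Take $V=0$ and $x_j=2^{20^j}$.

- Under $\underline F$, let $\tau=0$ and $\zeta=1-\xi$, where $\mathbf P[\xi=x_j]=2^{-j}/x_j$ for $j\ge1$, and $\xi=0$ otherwise.
- Under $\overline F$, let $\zeta=1$ and let $\tau$ be symmetric, with $\mathbf P[|\tau|=x_j^{1/4}]=x_j^{-1/5}$ for $j\ge1$, and $\tau=0$ otherwise.

Here $A_n=n$, the walk $B$ is centered, **(H3′)** holds, and $\overline F$ is not integrable.

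*The iterates converge.* Outside an event of probability at most $2^{-j}$, the first $x_{j+1}$ steps of $B$ agree with the truncated steps $\xi\mathbf 1[\xi\le x_j]-1$. These have mean $-2^{-j}$ and variance at most $x_j$. By Kingman's bound [11], the mean supremum of a walk with negative drift is at most the step variance divided by twice the absolute drift, here at most $2^{j-1}x_j$. Markov's inequality and the Borel–Cantelli lemma give $M_{x_{j+1}}\le x_j^2$ for large $j$. Thus $\overline N(k)\le2x_j^2$ for $x_j\le k<x_{j+1}$ and $j$ large.

Since $\overline F(|\tau|>x_j^{1/4})\le2x_j^{-4}$, a.s. for large $k$ these $\overline N(k)$ draws all have $|\tau|\le k^{1/4}$. By Hoeffding's maximal inequality, the first $k$ partial sums of the $\tau$'s truncated at $k^{1/4}$ stay within $\pm k^{7/8}$, except with probability at most $2\exp(-k^{1/4}/2)$. Hence $T(k)\to0$ a.s. Also $M_k=o(k)$, so $R(k)\to0$ and $Z(k)\to0$ a.s.

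*The test fails.* Take $g=g_*$, $j$ large and $2^jx_j/32\le n\le2^jx_j/16$. Then $\mathbf E[c\wedge n]\ge x_j^{1/20}=x_{j-1}$, so $v(n)<x_j/4$. Time reversal, truncation of $\xi$ at $x_{j-1}$ and Doob's inequality give

$$\mathbf E\Delta_{n-1}\le n2^{1-j}+2\sqrt{nx_{j-1}}\le x_j/4.$$

With probability at least $2^{-j-1}/x_j$, we have $\Delta_{n-1}\le x_j/2$ and the $n$th step of $B$ equals $x_j-1$. In that case $u(D_n)\ge x_j/2>v(n)$. Each large $j$ thus contributes at least $1/64$ to $J_1$, and none of (a)–(d) holds.

A criterion for convergence of the iterates that covers all distributions violating **(H2′)** must therefore take a different form, and we do not obtain one here.
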